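\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\lessapprox}

\begin{document}
\title{Which Delays Are Diverse?\\
The Recovery Threshold of Convex Multichannel Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of a white Gaussian source $w$ of length $L$,
together with $N$ channels $x_n$, from the circular convolutions $y_n=w*x_n$.
Each channel has $K$ Gaussian taps at known delays. The delays are arbitrary
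and need not be random.

We prove that, up to logarithmic factors, nuclear-norm minimization succeeds if
and only if
\[
\min(L,NK)\ \gtrsim\ D:=1+\sum_{j\ne0}\frac{1-\phi_j}{\phi_j^2},
\]
where $\phi_j$ is the fraction of the taps that a shift by $j$ moves off the
delay pattern. To our knowledge, neither a guarantee nor a lower bound was
known for this program with subspaces defined by delays.

We apply the result to multipath channels and to blur kernels. For random
delays, polylogarithmically many channels and $L\gtrsim K$ suffice, as
experiments of Ahmed and Demanet suggested. For $K$ consecutive delays, the
classical model of blind identification, the program needs order $K$ channels
and order $K^2$ samples. This obstruction is one-dimensional: for square blur
kernels, polylogarithmically many images are enough.
\end{abstract}

\section{Introduction}

This paper concerns an unknown noise source that is heard through several
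multipath channels, whose delays are known and whose fading coefficients are
not. Let $G$ be a finite abelian group of order $L\ge2$. The main cases are
the cyclic group for time series and a product of two cyclic groups for images.
We observe
\begin{equation}\label{model}
y_n=w*x_n,\qquad \operatorname{supp}x_n\subset T_n,\qquad n=1,\dots,N,
\end{equation}
where the sets $T_n\subset G$ are known and have $K$ elements each. The task is
to find $w\in\R^G$ and the $x_n$, up to a common scale.

Ahmed and Demanet \cite{AD} analyzed nuclear-norm minimization for such
convolutions when the $x_n$ lie in independent Gaussian subspaces, which is
their notion of diverse inputs. They describe \eqref{model} as the dual of
their problem. They observe numerically that random delays behave like Gaussian
subspaces, although their theorem does not cover this case. They also point to
the practical situation in which the taps occupy the first few indices. This
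raises a question: \emph{which delay patterns are diverse enough for the convex
program?}

We answer it for every pattern, up to logarithmic factors. It is irrelevant
whether the sets $T_n$ differ from one another. What counts is how much they
differ from their own translates.

\subsection{Notations}

A \emph{filter} is an element of $\R^G$, and a \emph{signal} is an element of
$\R^{[N]\times G}$. For $\tau=(n,t)$ we put $\tau+j=(n,t+j)$. Let
$T=\{(n,t):t\in T_n\}$ and $M=|T|=NK$. The projection $P$ keeps the entries of
a signal on $T$, and $P^\perp=I-P$. Vectors indexed by $T$ are identified with
signals supported on $T$. In particular $x=(x_n)_n$ is such a signal.
Coordinate vectors are written $\delta_j$ and $\delta_\tau$. The symbol
$\|\cdot\|$ denotes the Euclidean norm or the operator norm.

The shift is $(S_jv)[\tau]=v[\tau+j]$, and $C_f=\sum_jf_jS_j$. These operators
also act on filters. They commute, and $C_fC_h=C_{f*h}$ and $C_f^\T v=f*v$. The
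correlation of two signals is the filter $\cor(z,e)_j=\ip{S_jz}{e}$. It obeys
$\cor(C_fz,e)=C_f\cor(z,e)$. The autocorrelation of the source is $a=C_ww$, and
$A=C_a=C_wC_w^\T$.

For a character $\omega$ of $G$ let $\hat f(\omega)=\sum_tf_t\overline{\omega(t)}$.
Pairings with complex vectors are bilinear. We set
\[
\|f\|_\op=\|C_f\|=\max_\omega|\hat f(\omega)|,\qquad
\|v\|_\star=\sqrt N\max_{n,\omega}|\hat v_n(\omega)|.
\]
Parseval's identity gives $\|f\|\le\|f\|_\op$,
$\|v\|\le\|v\|_\star\le\sqrt{LN}\|v\|$, and
$\|C_fv\|=\|C_f^\T v\|\le\|f\|\|v\|_\star$.

\subsection{Lifting and convex relaxation}

The data are linear in the rank-one matrix $X_0=wx^\T\in\R^{G\times T}$. Indeed
$y=\cA(X_0)$, where $\cA(X)_n[u]=\sum_{t\in T_n}X[u-t,(n,t)]$. We study the
program of \cite{RTS,AD},
\begin{equation}\label{prog}
\text{minimize }\|X\|_*\quad\text{subject to}\quad\cA(X)=y .
\end{equation}

\subsection{Main results}

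For $j\in G$, define
\begin{equation}\label{defD}
\phi_j=\frac{\#\{\tau\in T:\tau+j\notin T\}}{M},\qquad
D=1+\sum_{j\neq0}\frac{1-\phi_j}{\phi_j^2}.
\end{equation}
We have $\phi_{-j}=\phi_j$ and $\sum_j(1-\phi_j)=K$, so $D\ge K$. If $\phi_j=0$
for some $j\ne0$, then $D=\infty$. In that case a shift can be traded between
the source and the channels without changing the data.

We say that $(w,x)$ is \emph{Gaussian} if the $L$ entries of $w$ and the $M$
taps of $x$ are independent standard normal variables.

\begin{thm}\label{main}
There is an absolute constant $\gamma$ such that the following holds for every
$G$, every pattern $T_1,\dots,T_N$, and Gaussian $(w,x)$.
\begin{enumerate}
\item[(i)] If $\min(L,NK)\ge D\log^\gamma(3LN)$, then $X_0$ is the unique
minimizer of \eqref{prog} with probability at least $1-(LN)^{-10}$.
\item[(ii)] The probability that $X_0$ is a minimizer of \eqref{prog} is at most
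\[
\log^\gamma(3LN)\left(\frac{\min(L,NK)}{D}\right)^{1/16}+(LN)^{-10}.
\]
\end{enumerate}
\end{thm}

We have not optimized $\gamma$. The next result shows the mechanism at a single
lag and involves no logarithms. It says that the relaxation can be exact only
if the autocorrelations of the source and of the channels agree, to within the
energy that a shift pushes across the boundary of $T$.

\begin{thm}\label{lag}
Let $\|w\|=\|x\|=1$. If $X_0$ is a minimizer of \eqref{prog}, then for every $j$,
\begin{equation}\label{lagtest}
|\ip{S_jw}{w}-\ip{S_jx}{x}|\le\|P^\perp S_jx\|\,\|P^\perp S_{-j}x\|.
\end{equation}
For Gaussian $(w,x)$ and any $j\ne0$ with $\phi_j\le1/2$, the probability that
$X_0$ is a minimizer is $O\big((\phi_j^2\min(L,NK))^{1/10}\big)$.
\end{thm}

\subsection{Application: Multipath channels and blur kernels}

The table lists the value of $D$ in five cases, and the resulting sizes that
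are necessary and sufficient up to logarithmic factors.
\begin{center}
\begin{tabular}{l|c|c|c}
Delay pattern&order of $D$&channels $N$&samples $L$\\\hline
random&$K$&$1$&$K$\\
consecutive&$K^2$&$K$&$K^2$\\
clusters of length $c$&$K+c^2$&$1+c^2/K$&$K+c^2$\\
square&$K\log K$&$1$&$K$\\
cube in a fixed dimension $s\ge3$&$K$&$1$&$K$
\end{tabular}
\end{center}

\emph{Random delays.} Let the $T_n$ be independent uniform $K$-subsets, with
$K\le L/1000$. Fix $j\neq0$ and reveal the taps one by one. A new tap raises
the overlap $M(1-\phi_j)$ by at most $2$. It raises it at all with conditional
probability at most $2K/(L-K)\le2^{-8}$. Hence $\phi_j<1/2$ has probability at
most $2^M2^{-8M/4}=2^{-M}$. So $D\le4K$ with probability at least $1-L2^{-M}$.
Theorem~\ref{main}(i) thus gives a guarantee for the second set of experiments
in \cite{AD}.

\emph{Consecutive delays.} Let each $T_n$ be an interval in $\Z_L$, with
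$2\le K\le L/2$. Then $\phi_j=\min(|j|/K,1)$, so $D\asymp K^2$. By
Theorem~\ref{lag}, the success probability is $O(\min(N/K,L/K^2)^{1/10})$. Thus
no amount of data compensates for having $N\ll K$. This holds even if the
intervals are disjoint, so that the subspaces are mutually orthogonal.

\emph{Clusters.} Let $T_n=\{1,\dots,c\}+2c\mathcal S$, where $\mathcal S$ is a
set of $K/c\ge2$ integers with distinct nonzero differences. Assume that $T_n$
lies in an interval of length $L/2$. Then $\phi_j=|j|/c$ for $|j|<c$, and
$1-\phi_j\le c/K\le1/2$ otherwise. So $D\asymp K+c^2$, and clustering costs
nothing until $c$ reaches $\sqrt K$.

\emph{Blur kernels.} Let each $T_n$ be a cube of side $k\ge2$ in $\Z_\ell^s$,
with $\ell\ge2k$. Then $1-\phi_j=\prod_i(1-|j_i|/k)_+$, so
$D\asymp k^2\sum_{0<|j|_\infty<k}|j|_\infty^{-2}$ with constants depending on
$s$. This gives the last two rows. All the channels may share one support.

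\subsection{Related work}

Ahmed, Recht and Romberg \cite{ARR} introduced the lifted program for one
convolution with one Gaussian subspace. The multi-input version is due to
Ahmed and Demanet \cite{AD}. Cosse \cite{Cosse} treated an unrestricted filter
$w$ and Gaussian subspaces, under the conditions $L\gtrsim K^{3/2}$ and
$N\gtrsim\sqrt K$. Ahmed \cite{Ahmed} replaced Gaussian subspaces by random
sign modulation and analyzed a nonconvex method. In all of these results the
signals are fixed and the measurement map is random. In Theorem~\ref{main} the
map $\cA$ is deterministic, and the signals are the only random objects.

The closest works on \eqref{model} are those of Romberg, Tian and Sabra
\cite{RTS}, Tian et al.\ \cite{TBSR}, and Paris and Jacques \cite{PJ}. They
formulate it as low-rank recovery and report numerical results, and \cite{PJ}
also gives identifiability conditions for short filters. They do not prove that
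the relaxation is exact. A solver restricted to low rank may find $X_0$ when
$X_0$ does not minimize \eqref{prog}, so our lower bounds do not conflict with
such experiments.

The lower bounds concern the relaxation and not the inverse problem. Without
noise, the cross-relation method of Xu et al.\ \cite{XLTK} identifies two
generic channels with consecutive taps. Lee, Krahmer and Romberg \cite{LKR}
observed that this method has a very small spectral gap, and proved that an
additional generic subspace constraint widens it. We do not consider noise.

Our certificate is built by a variant of Gross's golfing scheme \cite{Gross}.
There are no independent batches of measurements here, so we obtain independent
pieces by splitting the unknowns. Splitting Gaussian and Gamma variables in
this way is classical, and is known in statistics as data thinning
\cite{NDGW}. The main difficulty is that the certificate must have singular
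values near $\sqrt{1-\phi_j}$, which can be very close to $1$. Every error must
therefore be measured relative to these gaps.

\section{Proof of Theorem \ref{main}(i)}\label{suff}

By homogeneity we take the taps to have variance $1/M$, and the entries of $w$
to have variance $1/L$. We may assume that $D<\infty$, and, by enlarging
$\gamma$, that $LN$ is large. Put
\[
d=\lceil\log(3LN)\rceil,\qquad q=d^3,\qquad R=4d^2,\qquad
\eta=\sqrt{D/\min(L,M)},\qquad\kappa=\|w\|^2/\|x\|^2 .
\]
We write $U\la V$ for $U\le d^{O(1)}V$. The exponent is absolute: it depends
neither on $\gamma$ nor on the step of an iteration. Under the hypothesis of
part (i), with $\gamma$ large, any quantity that is $\la\eta$ is below
$e^{-100}$.

We say that $U\la V$ \emph{in $L^q$} if $(\E U^q)^{1/q}\la V$. By Markov's
inequality, $U\la V$ then holds outside an event of probability $e^{-q}$. We
use this, conditionally or not, at most $2^R(LN)^{O(1)}\le e^{q/2}$ times. All
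such estimates therefore hold together outside an event of probability
$e^{-q/2}$, and we argue on the complement. The lemmas that supply them are
stated in Section~\ref{key}.

\begin{lem}[Optimality conditions]\label{opt}
Consider the following equations for a signal $z$:
\begin{equation}\label{cert}
Pz=\kappa x,\qquad\cor(z,x)=a.
\end{equation}
\begin{enumerate}
\item[(a)] If $X_0$ is a minimizer, some solution $z$ obeys
$\|PC_fz\|^2\le\kappa f^\T Af$ for all filters $f$.
\item[(b)] Let $A$ be invertible, let $z$ solve \eqref{cert}, and put
$\lambda=C_w^{-1}z$ and $Y=\cA^*\lambda$. If the form
$\cQ(u,u')=\kappa\ip{u}{u'}-\ip{Y^\T u}{Y^\T u'}$ is positive semidefinite with
null space $\R w$, then $X_0$ is the unique minimizer.
\end{enumerate}
\end{lem}

\begin{proof}
For any $\lambda$, the matrix $Y=\cA^*\lambda$ has entries
$Y[s,\tau]=\lambda[\tau+s]$. Hence $Y^\T u=PC_u\lambda$ and
$Ye=\cor(\lambda,e)$. With $z=C_w\lambda$ this gives
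\begin{equation}\label{Yid}
Y^\T(f*w)=PC_fz,\qquad C_wYx=\cor(z,x).
\end{equation}
If $X_0$ is a minimizer, the range of $\cA^*$ contains a subgradient of
$\|\cdot\|_*$ at $X_0$. Multiplying it by $\sqrt\kappa$ gives a $Y$ with
$Yx=w$, $Y^\T w=\kappa x$ and $\|Y\|^2\le\kappa$. Now \eqref{Yid} proves (a).

In (b), \eqref{Yid} gives $Yx=w$ and $Y^\T w=\kappa x$. The top singular value
of $Y$ is $\sqrt\kappa$, and it is simple. Every feasible $X$ satisfies
$\sqrt\kappa\|X\|_*\ge\ip{Y}{X}=\ip{Y}{X_0}=\sqrt\kappa\|X_0\|_*$. Equality
forces $X$ to be a multiple of $X_0$, and then $X=X_0$.
\end{proof}

\subsection{Norms adapted to the delays}

Let $\|f\|_\phi^2=\sum_j\phi_j|f_j|^2$. The set $B=\{j:0<\phi_j\le1/2\}$ of
\emph{slow lags} is the union of the shells
$B_\epsilon=\{j:\epsilon/2<\phi_j\le\epsilon\}$ for
$\epsilon=\frac12,\frac14,\dots$. Since $\phi_j\ge1/M$ for $j\ne0$, at most $2d$
shells are nonempty. From \eqref{defD},
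\begin{equation}\label{facts}
\sum_{j\ne0}\frac{1-\phi_j}{\phi_j}\le D,\qquad
\sum_{j\in B}\frac1{\phi_j}\le D,\qquad
|B_\epsilon|\le2D\epsilon^2,\qquad
\|PC_fP^\perp\|_{\rm F}^2=M\|f\|_\phi^2 .
\end{equation}
Let $g$ be a signal, and let $y$ be a signal supported on $T$. Define
\begin{align*}
\beta(g,y)_j&=\ip{S_jg}{y}/\phi_j\quad(j\ne0),\qquad\beta(g,y)_0=0,\\
\nu(g)&=\sup\{\|PC_fP^\perp g\|:\operatorname{supp}f\subset B,\ \|f\|_\phi\le1\},\\
\Psi(g,y)_{jk}&=\ip{S_jP^\perp g}{P^\perp S_ky}-\ip{S_jy}{PS_kP^\perp g}
\quad(j,k\in B).
\end{align*}
For a $B\times B$ matrix $\Psi$, let
\[
\|\Psi\|_\triangle=\max_{\epsilon\le\epsilon'}
\frac{\|\Psi_{B_{\epsilon'}\times B_\epsilon}\|}{\sqrt{\epsilon\epsilon'}}.
\]
Only the blocks on one side of the diagonal are measured. This will suffice
because $\Psi$ is symmetric at the final certificate. Put
$\cN(g)=\nu(g)+\|\Psi(g,x)\|_\triangle$. This is a seminorm that depends on $g$
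only through $P^\perp g$. Finally, let $H_{jk}=\ip{P^\perp S_jx}{P^\perp S_kx}$.

The \emph{coherence} $\Lambda(y)$ is the least number such that
\begin{equation}\label{coh}
\|g\|_\star\le\Lambda,\qquad
\|PC_fP^\perp g\|+\|P^\perp C_fPg\|\le\Lambda\|f\|_\phi,\qquad
\|PC_{\omega/\phi}\,y\|\le\Lambda\sqrt D
\end{equation}
for all $j\in G$, both $g\in\{PS_jy,P^\perp S_jy\}$, all filters $f$ and all
characters $\omega$. Here $\omega/\phi$ is the filter with entries
$\omega(j)/\phi_j$ for $j\ne0$ and $0$ for $j=0$. Since $\phi$ is even,
\eqref{coh} also holds with $C_f^\T$ in place of $C_f$.

\subsection{Splitting the source and the channels}

On an extended probability space, write $x=\sum_{i=1}^Rx^i$, where the $x^i$
are independent copies of $x/\sqrt R$.

Let $\alpha$ run over the sets $\{\omega,\bar\omega\}$, and let $\Pi_\alpha$ be
the orthogonal projection onto the corresponding Fourier modes. Then
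$A=\sum_\alpha|\hat w(\omega)|^2\Pi_\alpha$. The coefficients are independent
Gamma variables with mean $1$ and shape $1$ or $1/2$. Each is the average of
$R$ independent identically distributed Gamma variables with mean $1$. Thus
\[
A=\frac1R\sum_{p=1}^RA^p,\qquad A^p=I+\sum_\alpha\xi^p_\alpha\Pi_\alpha,
\qquad0\preceq A^p\preceq RA .
\]
The $\xi^p_\alpha$ are independent, centered, independent of the $x^i$, and
$\la1$ in $L^q$. We call the $A^p$ the \emph{source parts}, read $p$ modulo
$R$, and put $a^p=A^p\delta_0$. Note that
$\|A^{-1}A^pv\|_\star\le R\|v\|_\star$.

A random signal or filter is \emph{$k$-split} if it is given as a sum
$F=\sum_{I\subset[R],\,|I|\le k}F_I$, where $F_I$ is a function of
$(x^i)_{i\in I}$ and of the source parts. We write $[F]=\sum_I\|F_I\|_\star$ for
signals and $[F]=\sum_I\|F_I\|_\op$ for filters. If $e$ is $k$-split, then
$\beta(e,x)=\sum_{I,i}\beta(e_I,x^i)$ is $(k+1)$-split.

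\subsection{Construction of a dual certificate via golfing}

We construct a solution $z$ of \eqref{cert} such that
\begin{equation}\label{goal}
\cN(z)\la\eta,\qquad\|A^{-1}z-x\|_\star\la\eta .
\end{equation}
By Lemma~\ref{Lcoh}, we have $\Lambda(x)\la1$ and $\Lambda(x^i)\la1$ for all $i$.
By Lemma~\ref{Lcond}, $\|A\|\la1$, and $\|x\|^2$, $\|w\|^2$ and $\kappa$ differ
from $1$ by $\la\eta$.

\medskip\noindent\textbf{Step 1: prescribing correlations.}
Let $b$ be a $k$-split filter whose pieces vanish at lag $0$, with
$k+2d\le R$. We construct a $(k+2d)$-split signal $r$, supported off $T$, with
\begin{equation}\label{step1}
[r]+\cN(r)\la[b],\qquad\|\beta(r,x)-b\|\le(LN)^{-100}[b].
\end{equation}
Its pieces will involve no source parts other than those used by $b$.

Set $b^0=b$. Given $b^m$, let $i(I)$ be the least index outside $I$, and define
\[
r^m_I=RP^\perp C_{b^m_I}^\T x^{i(I)},\qquad
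b^{m+1}=b^m-\sum_I\beta(r^m_I,x)
=\sum_I\sum_{i=1}^R\big(\mathbf 1_{i=i(I)}\,b^m_I-\beta(r^m_I,x^i)\big).
\]
Assign $r^m_I$ to the set $I\cup\{i(I)\}$, and the term $(I,i)$ of the last sum
to the set $I\cup\{i(I),i\}$. The order of splitting grows by at most $2$.

The filter $b^m_I$ does not involve $x^{i(I)}$. We may therefore condition on
everything except $x^{i(I)}$ and apply Lemma~\ref{Lchan}. Summing over $I$ and
$i$ gives
\[
[b^{m+1}]\la\eta[b^m],\qquad
\sum_I\big(\|r^m_I\|_\star+\cN(r^m_I)\big)\la[b^m].
\]
In particular $[b^{m+1}]\le e^{-100}[b^m]$. The signal
$r=\sum_{m<d}\sum_Ir^m_I$ obeys $\beta(r,x)=b-b^d$, and \eqref{step1} follows.

\medskip\noindent\textbf{Step 2: matching the taps.}
Fix $p\in[R]$ and set $e^0=x=\sum_ix^i$. For $m=0,\dots,d-1$, apply Step 1 to
$b=-\beta(e^m,x)$ and call the result $\tilde r^m$. Then define
\[
v^m=e^m+\tilde r^m,\qquad g^m=(A^{p+m}-I)v^m,\qquad e^{m+1}=-Pg^m .
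\]
The signal $v^m$ is $(1+(m+1)(2d+1))$-split, so the order never exceeds $R$.
Its pieces involve only the source parts $A^p,\dots,A^{p+m-1}$.

At the start, Lemma~\ref{Lchan} gives $[\beta(x,x)]\la\eta$. Hence
$[\tilde r^0]+\cN(v^0)\la\eta$ and $[v^0]\la1$. In round $m$, condition on
everything except $A^{p+m}$, and apply Lemma~\ref{Lsrc} to each piece of $v^m$.
Together with \eqref{step1}, this gives
\[
[e^{m+1}]+[\beta(e^{m+1},x)]+\cN(g^m)\la\eta[v^m],\qquad
[v^{m+1}]+\cN(v^{m+1})\la\eta[v^m].
\]
So these quantities decay geometrically, and $\|e^d\|\la(LN)^{-100}$. Let
\[
z^p=\sum_{m<d}A^{p+m}v^m=\sum_{m<d}(v^m+g^m).
\]
Then $Pz^p=\sum_m(e^m-e^{m+1})=x-e^d$, and
\begin{equation}\label{zp}
\cN(z^p)\la\eta,\qquad\|A^{-1}(z^p-A^px)\|_\star\la\eta .
\end{equation}
Call a quantity \emph{negligible} if its Euclidean norm is $\la(LN)^{-100}$. By
\eqref{step1}, $\cor(v^m,x)-\ip{e^m}{x}\delta_0$ is negligible. Up to a
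negligible error, therefore,
\[
\cor(z^p,x)=\sum_{p'}c_{pp'}a^{p'},
\]
where $c_{p,p+m}=\ip{e^m}{x}$ for $0\le m<d$ and the other entries of row $p$
are zero. Carrying this out for every $p$ gives an $R\times R$ matrix $c$ with
$\|c-I\|\la\eta$.

\medskip\noindent\textbf{Step 3: recombining.}
Choose $\theta$ with $\sum_p\theta_pc_{pp'}=1/R$ for all $p'$. Then
$|\theta_p-1/R|\la\eta$. By \eqref{zp}, the signal $z'=\sum_p\theta_pz^p$
satisfies \eqref{goal}. Both $\cor(z',x)-a$ and $Pz'-(\sum_p\theta_p)x$ are
negligible. The lag-$0$ entry of the first shows that $\sum_p\theta_p-\kappa$ is
negligible.

\medskip\noindent\textbf{Step 4: removing the residuals.}
Put $z''=\kappa x+P^\perp z'$. The filter $\rho=a-\cor(z'',x)$ is negligible,
and $\rho_0=0$. For any filter $b$ we have
$\cor(P^\perp C_bx,x)_j=(Hb)_{-j}$. By Lemma~\ref{Lcond}(a), $H\succeq I/(2M)$
on the nonzero lags. So there is a $b$ with $\|b\|\le2M\|\rho\|$ for which
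$z=z''+P^\perp C_bx$ solves \eqref{cert} exactly. Moreover
$\|z-z'\|\la(LN)^{-99}$.

The definitions give the crude bound $\cN(u)\la(LN)^2\|u\|$. Each eigenvalue of
$A$ is below $t$ with probability at most $\sqrt t$. Hence
$\|A^{-1}\|\le(LN)^{30}$ outside an event of probability $(LN)^{-14}$. Since
$\eta\ge L^{-1/2}$, the bounds \eqref{goal} pass from $z'$ to $z$.

\subsection{Verification of the certificate}

Write $z=\kappa x+r$ and $v=A^{-1}z$, so that $\lambda=C_w^\T v$. Let $Y$ and
$\cQ$ be as in Lemma~\ref{opt}(b). Since $Yx=w$,
\[
\ip{u}{f*w}=\ip{C_fu}{Yx}=\ip{C_f^\T C_u\lambda}{x}=\ip{C_u\lambda}{C_fx}.
\]
Combining this with \eqref{Yid} gives the exact identity
\begin{equation}\label{Qid}
\cQ(u,f*w)=\ip{C_u\lambda}{\kappa P^\perp C_fx-PC_fr}.
\end{equation}
In particular $\cQ(\cdot,w)=0$. Every filter can be written as $tw+f*w+u$,
where $t\in\R$, the filter $f$ is supported on $B$, and $u$ is orthogonal to
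$\delta_j*w$ for all $j\in B\cup\{0\}$. We bound the three blocks of $\cQ$ in
this decomposition.

\emph{Slow lags.} For $f,h$ supported on $B$ we have $C_{h*w}\lambda=C_hz$, and
\eqref{Qid} becomes
\[
\cQ(h*w,f*w)=\kappa^2h^\T Hf-\ip{PC_hr}{PC_fr}+\kappa\,h^\T\Psi(r,x)f .
\]
All the other terms are symmetric in $(h,f)$, so $\Psi(r,x)$ is symmetric.
Consequently
\[
|f^\T\Psi(r,x)f|\le\cN(z)\Big(\sum_\epsilon\sqrt\epsilon\,\|f_{B_\epsilon}\|\Big)^2
\le4d\,\cN(z)\|f\|_\phi^2 .
\]
Also $\|PC_fr\|\le\cN(z)\|f\|_\phi$. With Lemma~\ref{Lcond}(a) and \eqref{goal},
we obtain $\cQ(f*w,f*w)\ge\frac12\|f\|_\phi^2$.

\emph{The complement.} For $u$ as above, put $h=C_wu$. Then $h$ vanishes on
$B\cup\{0\}$, $\|h\|\la\|u\|$, and $C_u\lambda=C_hv$. Let $\Delta$ be diagonal,
with $\Delta_{jj}^2=1-\phi_j$ if $\phi_j>1/2$ and $\Delta_{jj}=0$ otherwise. By
\eqref{goal} and Lemma~\ref{Lcond}(a),(b), up to errors $\la\eta\|u\|^2$,
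\[
\|Y^\T u\|^2=\|PC_hv\|^2\approx\|C_hx\|^2-h^\T Hh
\approx\sum_j(1-\phi_j)h_j^2=\|\Delta C_wu\|^2 .
\]
Here $\|\Delta^2\|\le1/2$ and $\tr\Delta^2\le K$. By Lemma~\ref{Lcond}(c),
$\|\Delta C_w\|^2=\|\Delta A\Delta\|\le0.6$. Hence $\cQ(u,u)\ge\frac14\|u\|^2$.

\emph{The cross term.} With the same $h$, \eqref{Qid} gives
\[
\cQ(u,f*w)=\kappa h^\T Hf+\kappa\ip{C_h(v-x)}{P^\perp C_fx}-\ip{C_hv}{PC_fr}.
\]
The supports of $h$ and $f$ are disjoint. By Lemma~\ref{Lcond}(a) and
\eqref{goal}, each term is $\la\eta\|u\|\|f\|_\phi$ in absolute value.

Thus $\cQ$ is positive semidefinite with null space $\R w$, and
Lemma~\ref{opt}(b) applies. The failure probability is at most
$e^{-q/2}+(LN)^{-14}\le(LN)^{-10}$. This proves Theorem~\ref{main}(i).

\subsection{Concentration inequalities}

A maximum of $(LN)^{O(1)}$ random variables has $L^q$ norm at most a constant
times the largest individual $L^q$ norm. We use this without comment, along
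with the following standard facts.

\begin{prop}[Matrix series]\label{series}
Let $\xi_i$ be independent, centered and $\la1$ in $L^q$. Let $Z_i$ be fixed
matrices, whose number and dimensions are $(LN)^{O(1)}$. Then, in $L^q$,
\[
\Big\|\sum_i\xi_iZ_i\Big\|\la\sigma,\qquad
\sigma^2=\max\Big\{\Big\|\sum_iZ_iZ_i^*\Big\|,\Big\|\sum_iZ_i^*Z_i\Big\|\Big\}.
\]
\end{prop}

To see this, symmetrize and condition on the $\xi_i$. Then integrate the tail
bound $(m_1+m_2)e^{-t^2/2\sigma^2}$ for Rademacher series of $m_1\times m_2$
matrices \cite{Tropp}. This costs a factor $O(\sqrt q)\max_i|\xi_i|$. We call
the two norms in $\sigma^2$ the \emph{variance parameters}. For real matrices,
the first equals $\sup_{\|h\|=1}\sum_k\sum_i(h^\T Z_i\delta_k)^2$, and the
second is the same expression for the transposes. Scalars and vectors are
included as special cases.

\begin{prop}[Decoupling]\label{dec}
Let $F$ be a bilinear map into a normed space, and let $g,g'$ be independent
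copies of a centered Gaussian vector. The $L^q$ norm of $F(g,g)-\E F(g,g)$ is
at most twice that of $F(g,g')$.
\end{prop}

This follows from Jensen's inequality and the identity
$F(g,g)-F(g',g')=F(u,u')+F(u',u)$, where $u,u'=(g\pm g')/\sqrt2$.

\begin{prop}[Gaussian polynomials]\label{poly}
Let $F\not\equiv0$ be a real polynomial of degree at most $k$ in Gaussian
variables. Then $\|F\|_{L^q}\le q^{k/2}\|F\|_{L^2}$ \cite{Janson}, and
$\mathbb P\{|F|\le t\|F\|_{L^2}\}=O(kt^{1/k})$ \cite{CW}.
\end{prop}

\subsection{Key lemmas}\label{key}

All bounds in this subsection hold in $L^q$, and we assume $\eta\le1$. The
signal $y$ is fixed and supported on $T$.

\begin{lem}[Coherence]\label{Lcoh}
We have $\Lambda(x)\la1$, and hence $\Lambda(x^i)\la1$. The bound
$\max_j\|PS_jx\|_\star\la1$ needs no assumption on $\eta$.
\end{lem}

\begin{lem}[Conditioning]\label{Lcond}\
\begin{enumerate}
\item[(a)] $\sup\{|h^\T Hf-\sum_j\phi_jh_jf_j|:\|h\|_\phi,\|f\|_\phi\le1\}\la\eta$.
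\item[(b)] $\sup_{\|h\|=1}\big|\|C_hx\|^2-1\big|\la\eta$.
\item[(c)] For fixed diagonal $0\preceq\Delta\preceq I$, we have
$\|\Delta(A-I)\Delta\|\la\sqrt{\tr\Delta^2/L}$. This needs no assumption on $\eta$.
\end{enumerate}
\end{lem}

\begin{lem}[Source step]\label{Lsrc}
For a fixed signal $v$, the signal $g=(A^p-I)v$ obeys
\[
\|Pg\|_\star+\nu(g)\la\eta\|v\|_\star,\qquad
\|\beta(Pg,y)\|_\op+\|\Psi(g,y)\|_\triangle\la\eta\Lambda(y)\|v\|_\star .
\]
\end{lem}

\begin{lem}[Channel step]\label{Lchan}
For all $i,i'$ we have $\|\beta(x^i,x^{i'})\|_\op\la\eta$. For a fixed filter $b$
with $b_0=0$, the signal $r=RP^\perp C_b^\T x^i$ obeys
\begin{gather*}
\|r\|_\star+\nu(r)+\|\Psi(r,x^i)\|_\triangle\la\|b\|_\op,\qquad
\|\Psi(r,y)\|_\triangle\la\Lambda(y)\|b\|_\op,\\
\|\beta(r,x^i)-b\|_\op\la\eta\|b\|_\op,\qquad
\|\beta(r,y)\|_\op\la\eta\Lambda(y)\|b\|_\op .
\end{gather*}
\end{lem}

\section{Proofs of Theorems \ref{main}(ii) and \ref{lag}}

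We keep the conventions of Section~\ref{suff}, but make no assumption on
$\eta$. Let $\sigma^2=1/L+1/M$ and $\Gamma_{jk}=\ip{PS_jx}{PS_kx}$.

For $j\ne k$, the entry $\Gamma_{jk}$ is a sum of between
$M(1-\phi_j-\phi_k)$ and $M$ products of two distinct taps. Each product occurs
at most twice. So $(1-\phi_j-\phi_k)/M\le\E\Gamma_{jk}^2\le2/M$, and similarly
$\E A_{jk}^2\ge1/L$. By sign symmetry $\E[\|x\|^2\Gamma_{jk}]=0$. Hence
\begin{equation}\label{var}
E_{jk}:=\|w\|^2\Gamma_{jk}-\|x\|^2A_{jk}\quad\text{obeys}\quad
\E E_{jk}^2\ge\frac1L+\frac{1-\phi_j-\phi_k}M\qquad(j\ne k).
\end{equation}

\subsection{Proof of Theorem \ref{lag}}

Let $\|w\|=\|x\|=1$, and take $z=x+r$ from Lemma~\ref{opt}(a). Then
$\|PS_jz\|\le1$. The signals $S_jx$ and $S_jr$ have disjoint supports, so
\[
\|PS_jr\|^2\le1-\|PS_jx\|^2=\|P^\perp S_jx\|^2 .
\]
The signal $S_jP^\perp S_{-j}x$ is supported on $T$. By \eqref{cert},
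\[
a_j-\ip{S_jx}{x}=\ip{r}{P^\perp S_{-j}x}=\ip{PS_jr}{S_jP^\perp S_{-j}x},
\]
and \eqref{lagtest} follows.

For Gaussian $(w,x)$, \eqref{lagtest} reads
$|E_{j0}|\le\|w\|^2\|P^\perp S_jx\|\|P^\perp S_{-j}x\|$. The right side has mean
at most $\phi_j$. The polynomial $E_{j0}$ has degree $4$, and
$\E E_{j0}^2\ge\sigma^2/2$ by \eqref{var}. If $\phi_j=0$, the inequality
therefore fails almost surely. Otherwise put $t=\phi_j/\sigma$. The right side
exceeds $t^{-1/5}\phi_j$ with probability at most $t^{1/5}$. By
Proposition~\ref{poly}, $|E_{j0}|\le t^{4/5}\sigma$ has probability
$O(t^{1/5})$. Since $t^2\le\phi_j^2\min(L,M)$, the claim follows. \qed

\subsection{Proof of Theorem \ref{main}(ii)}

The case $D=\infty$ is covered by Theorem~\ref{lag}. The bound is trivial for
large $\gamma$ if $LN$ is bounded, or if $D\le34K$, because $\min(L,M)\ge K$.

The lags with $\phi_j>1/4$ contribute at most $16K$ to $D$. In the remaining
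case, therefore, some shell with $\epsilon\le1/4$ contributes at least $D/(4d)$.
Put $J=\{j:\phi_j\le\epsilon\}$ and $m=|J|$. Then
\begin{equation}\label{shell}
2\le m\le2K,\qquad m/\epsilon^2\ge D/(16d).
\end{equation}
Restrict $\Gamma$ and $A$ to $J\times J$, and let $\Gamma^\circ$ and $A^\circ$
be their off-diagonal parts. Put $E=\|w\|^2\Gamma^\circ-\|x\|^2A^\circ$. For
$\tau\in T$, let $x_\tau=(x[\tau+j])_{j\in J}$ and
$F_\tau=\{j\in J:\tau+j\notin T\}$. Then $\Gamma=\sum_\tau x_\tau x_\tau^\T$ and
$\sum_\tau|F_\tau|\le Mm\epsilon$.

\emph{A necessary inequality.} Suppose that $X_0$ is a minimizer. Dividing the
signal in Lemma~\ref{opt}(a) by $\kappa$, we get vectors $r_\tau$ supported on
$F_\tau$ with
\[
\|w\|^2\sum_{\tau\in T}(x_\tau+r_\tau)(x_\tau+r_\tau)^\T\preceq\|x\|^2A .
\]
We test this against $Q=I+E/(2\theta)\succeq I/2$, where
$\theta=\max(\|E\|,\sigma\sqrt m)$. Since $x_\tau$ vanishes on $F_\tau$,
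\[
(x_\tau+r_\tau)^\T Q(x_\tau+r_\tau)
\ge x_\tau^\T Qx_\tau+\frac{r_\tau^\T Ex_\tau}{\theta}+\frac{\|r_\tau\|^2}2
\ge x_\tau^\T Qx_\tau-\frac{\|(Ex_\tau)_{F_\tau}\|^2}{2\theta^2}.
\]
The diagonal entries of $\|w\|^2\Gamma-\|x\|^2A$ are
$-\|w\|^2\|P^\perp S_jx\|^2$. It follows that
\begin{equation}\label{nec}
\|E\|_{\rm F}^2\le\|w\|^2\Big(2\theta\sum_{j\in J}\|P^\perp S_jx\|^2
+\frac1\theta\sum_{\tau\in T}\|(Ex_\tau)_{F_\tau}\|^2\Big).
\end{equation}

\emph{Bounds on the right side.} By Proposition~\ref{series},
$\|w\|,\|x\|\la1$ and $\|P^\perp S_jx\|^2\la\phi_j$. By Lemma~\ref{Lcond}(c),
$\|A^\circ\|\la\sqrt{m/L}$.

The mean of $\Gamma$ is diagonal, and its decoupled form has entries
$\ip{PS_jx}{S_kx'}$. Given $x$, the variance parameters of this matrix are at
most
\[
\frac mM\sup_{\|h\|=1}\|C_hx\|^2\qquad\text{and}\qquad
\frac mM\sup_{\|f\|=1}\max_j\|C_f^\T PS_jx\|^2 .
\]
Both are at most $(m/M)\max_j\|PS_jx\|_\star^2$. Thus
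$\|\Gamma^\circ\|\la\sqrt{m/M}$, and so $\theta\la\sigma\sqrt m$.

We next claim that $|(Ex_\tau)_k|\la\sigma\sqrt{m/M}$ for all $\tau$ and $k$.
Given $w$, the variable $(A^\circ x_\tau)_k$ is Gaussian with variance at most
$\|A^\circ\|^2/M$, as required. It remains to bound the cubic polynomial
\[
U=(\Gamma^\circ x_\tau)_k=M^{-1/2}\sum_j\Gamma_{kj}\zeta_j .
\]
Here $j$ runs over the elements of $J\setminus\{k\}$ with $\tau+j\in T$, and the
$\zeta_j=\sqrt M\,x[\tau+j]$ are standard normal. Write
$\partial_j=\partial/\partial\zeta_j$. Gaussian integration by parts gives
\[
\E\Big(\sum_j(\Gamma_{kj}\zeta_j-\partial_j\Gamma_{kj})\Big)^2
=\sum_j\E\Gamma_{kj}^2+\sum_{j,j'}\E\,\partial_{j'}\Gamma_{kj}\,\partial_j\Gamma_{kj'}
\le3\sum_j\E\Gamma_{kj}^2\le\frac{6m}M .
\]
We used that $\E\|\nabla F\|^2=2\E F^2$ for a centered quadratic form $F$ in
standard normal variables. Each $\partial_j\Gamma_{kj}$ is $M^{-1/2}$ times a
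sum of at most two taps, so its $L^2$ norm is at most $2/M$. Hence
\[
\|U\|_{L^2}\le\sqrt{6m}/M+2m/M^{3/2}\le6\sqrt m/M .
\]
The first part of Proposition~\ref{poly} proves the claim.

\emph{Conclusion.} Outside an event of probability $e^{-q/2}$, inequality
\eqref{nec} now implies $\|E\|_{\rm F}^2\la\sigma m^{3/2}\epsilon$. On the other
hand, $\|E\|_{\rm F}^2$ is a polynomial of degree $8$, and by \eqref{var} its
mean is at least $m^2\sigma^2/4$. By Proposition~\ref{poly} and \eqref{shell},
the probability that it is so small is
\[
\la\Big(\frac{\epsilon}{\sigma\sqrt m}\Big)^{1/8}
\la\Big(\frac{\min(L,M)}{D}\Big)^{1/16}.
\]
This proves Theorem~\ref{main}(ii). \qed

\section{Proofs of the Key Lemmas}

We often use that $1/N=K/M\le D/M\le\eta^2$.

\subsection{Proof of Lemma \ref{Lcoh}}

Each signal $g$ in \eqref{coh} has independent entries of variance $1/M$ on a
set $U$, and vanishes elsewhere. The set $U$ has at most $K$ points in each
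channel. So $\E|\hat g_n(\omega)|^2\le1/N$, and $\|g\|_\star\la1$.

The set $U$ lies in $T$ or in its complement. Let $V$ be the other of these two
sets. The second expression in \eqref{coh} is at most $\|Z(g)\|\|f\|_\phi$, where
\[
Z(g)[\tau,j]=g[\tau+j]/\sqrt{\phi_j}\qquad(\tau\in V,\ j\ne0).
\]
The entries within a row or a column of $Z$ are independent. So $\E Z^\T Z$ and
$\E ZZ^\T$ are diagonal, with entries
\begin{equation}\label{Zvar}
\frac{\#\{\tau\in V:\tau+j\in U\}}{M\phi_j}\le1,\qquad
\frac1M\sum_{j:\,\tau+j\in U}\Big(1+\frac{1-\phi_j}{\phi_j}\Big)
\le\frac{K+D}M\le2\eta^2 .
\end{equation}
Proposition~\ref{series} gives $\|Z(g)\|\la1$. Finally,
$\E\|PC_{\omega/\phi}x\|^2=\sum_{j\ne0}(1-\phi_j)/\phi_j^2\le D$, and
Proposition~\ref{series} applies again. \qed

\subsection{Proof of Lemma \ref{Lcond}}

(a) Since $\E H=\operatorname{diag}(\phi_j)$, we must bound
$Z(x)^\T Z(x)-\E Z(x)^\T Z(x)$. By decoupling it suffices to bound
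$Z(x)^\T Z(x')$. Condition on $x$ and write $\Lambda=\Lambda(x)$. By
\eqref{Zvar}, one variance parameter is at most
$2\eta^2\|Z(x)\|^2\le2\eta^2\Lambda^2$. The other is
\[
\sup_{\|f\|_\phi=1}\frac1M\sum_{j\ne0}\Big(1+\frac{1-\phi_j}{\phi_j}\Big)
\|PC_f^\T P^\perp S_jx\|^2 .
\]
By \eqref{coh} and \eqref{facts}, the weights $(1-\phi_j)/\phi_j$ contribute at
most $\Lambda^2D/M$. The weights $1$ contribute
\[
\frac1M\sum_{\tau\in T}\sum_j\ip{P^\perp C_f\delta_\tau}{S_jx}^2
\le\frac1M\sum_{\tau\in T}\|P^\perp C_f\delta_\tau\|^2\,\frac{\|x\|_\star^2}N
\le\frac{\Lambda^2}N,
\]
because $P^\perp C_f\delta_\tau$ lives in one channel. Now apply
Proposition~\ref{series} and Lemma~\ref{Lcoh}.

(b) It suffices to bound $\sum_n|\hat x_n(\omega)|^2-1$ for each $\omega$. This
variable is centered. Its decoupled form
$\sum_n\hat x_n(\omega)\overline{\hat x'_n(\omega)}$ has conditional variance at
most $\|x\|_\star^2/N$.

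(c) The diagonal entries of $\Pi_\alpha$ are at most $2/L$. Hence
$\|\Pi_\alpha\Delta^2\Pi_\alpha\|\le2\tr\Delta^2/L$, and
$\sum_\alpha(\Delta\Pi_\alpha\Delta)^2\preceq(2\tr\Delta^2/L)I$. Apply
Proposition~\ref{series}. \qed

\subsection{A supporting lemma}

\begin{lem}\label{Lnoise}
Let $g=\sum_i\xi_ig_i$, with fixed signals $g_i$ and with $\xi_i$ as in
Proposition~\ref{series}. Suppose that
\begin{equation}\label{N1}
\sum_i\ip{g_i}{u}^2\le s^2\|u\|^2/D\quad\text{for all signals }u.
\end{equation}
Then $\|\beta(Pg,y)\|_\op+\|\Psi(g,y)\|_\triangle\la s\Lambda(y)$ in $L^q$.
Suppose in addition that
\begin{equation}\label{N2}
\sum_i\ip{g_i}{u}^2\le s^2\|u\|^2/M\quad
\text{for all $u$ supported in one channel.}
\end{equation}
Then $\|Pg\|_\star+\nu(g)\la s$ in $L^q$.
\end{lem}

\begin{proof}
In each case we bound the variance parameters. Write $\Lambda=\Lambda(y)$. For
any signal $e$,
\begin{equation}\label{betahat}
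\widehat{\beta(e,y)}(\omega)=\ip{e}{C_{\omega/\phi}\,y}.
\end{equation}
For $e=Pg$, the variance parameter is at most $s^2\Lambda^2$, by \eqref{coh} and
\eqref{N1}.

Next, $h^\T\Psi(g,y)f=\ip{g}{\psi(h,f)}$, where
\[
\psi(h,f)=P^\perp C_h^\T P^\perp C_fy-P^\perp C_f^\T PC_hy .
\]
Fix $\epsilon\le\epsilon'$, and let $h$ and $f$ be unit vectors supported on
$B_{\epsilon'}$ and $B_\epsilon$. By \eqref{coh},
\begin{align*}
\|\psi(h,\delta_k)\|&\le\|P^\perp S_ky\|_\star+\|y\|_\star\le2\Lambda,\\
\|\psi(\delta_j,f)\|&\le\|P^\perp C_fy\|+\|P^\perp C_f^\T PS_jy\|
\le2\Lambda\sqrt\epsilon .
\end{align*}
Sum the squares over $k\in B_\epsilon$ and over $j\in B_{\epsilon'}$,
respectively. By \eqref{facts} and \eqref{N1}, the variance parameters of the
block are at most $8s^2\Lambda^2\epsilon^2$ and
$8s^2\Lambda^2\epsilon\epsilon'^2$. Both are at most
$8s^2\Lambda^2\epsilon\epsilon'$.

Under \eqref{N2}, each Fourier coefficient of $(Pg)_n$ has variance parameter
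at most $s^2K/M=s^2/N$. Finally, $\nu(g)$ is the norm of the matrix with
columns $PS_jP^\perp g/\sqrt{\phi_j}$ for $j\in B$. For $\|f\|_\phi=1$ and
$\|u\|=1$, we have
\[
\sum_{\tau\in T}\sum_i\ip{g_i}{P^\perp C_f^\T\delta_\tau}^2
\le\frac{s^2}M\|PC_fP^\perp\|_{\rm F}^2=s^2,\qquad
\sum_{j\in B}\sum_i\frac{\ip{u}{PS_jP^\perp g_i}^2}{\phi_j}
\le\frac{s^2}D\sum_{j\in B}\frac1{\phi_j}\le s^2 .
\]
These bound its two variance parameters.
\end{proof}

\subsection{Proof of Lemma \ref{Lsrc}}

Here $g=\sum_\alpha\xi^p_\alpha\Pi_\alpha v$, and
$\|\Pi_\alpha v_n\|^2\le2\|v\|_\star^2/(NL)$. Therefore
\[
\sum_\alpha\ip{\Pi_\alpha v}{u}^2\le2\|v\|_\star^2\|u\|^2/L,
\]
with an extra factor $1/N$ if $u$ lives in one channel. We have
$1/L\le\eta^2/D$ and $1/(NL)=K/(LM)\le\eta^2/M$. So Lemma~\ref{Lnoise} applies
with $s=\sqrt2\,\eta\|v\|_\star$. \qed

\subsection{Proof of Lemma \ref{Lchan}}

The covariance of $x^i$ is at most $I/M$, so \eqref{N1} holds for $g=x^i$ with
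$s=\eta$. This bounds $\beta(x^i,x^{i'})$ for $i\ne i'$. For $i=i'$ the mean is
zero, and we decouple.

Now let $\|b\|_\op=1$. The covariance of $r$ is at most $(R/M)I$, and $M\ge D$.
So Lemma~\ref{Lnoise} applies with $s=\sqrt R$, and it bounds $\nu(r)$ and
$\Psi(r,y)$.

Let $\chi$ be a character placed in one channel. It is an eigenvector of $C_b$,
so
\begin{equation}\label{char}
\|PC_bP^\perp\chi\|\le\|PC_b\chi\|+\|C_bP\chi\|\le2\sqrt K .
\end{equation}
Each Fourier coefficient of $r_n$ has the form $R\ip{x^i}{PC_bP^\perp\chi}$. Its
variance is at most $4R/N$, which gives $\|r\|_\star\la1$.

By \eqref{betahat}, the Fourier coefficients of $\beta(r,y)$ are
$R\ip{x^i}{PC_bP^\perp C_{\omega/\phi}y}$. Since $P^\perp y=0$, we can write
\[
P^\perp C_{\omega/\phi}y=P^\perp C_\omega y+P^\perp C_fy,\qquad
f_j=\omega(j)\frac{1-\phi_j}{\phi_j}\quad(j\neq0),\qquad\|f\|_\phi^2\le D .
\]
In each channel, $C_\omega y$ is a character times a scalar of modulus at most
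$\Lambda(y)/\sqrt N$. By \eqref{char} and \eqref{coh},
\[
\|PC_bP^\perp C_{\omega/\phi}y\|\le2\Lambda(y)\sqrt K+\Lambda(y)\sqrt D
\le3\Lambda(y)\sqrt D .
\]
Hence $\|\beta(r,y)\|_\op\la\sqrt{D/M}\,\Lambda(y)\le\eta\Lambda(y)$.

It remains to treat $y=x^i$. By Proposition~\ref{dec} and Lemma~\ref{Lcoh}, the
bounds just proved control $\beta(r,x^i)$ and $\Psi(r,x^i)$ after centering. So
we only need their means. For $(n,u)\notin T$ and $(n,t)\in T$, we have
$\E\,r_n[u]x^i_n[t]=b_{u-t}/M$. This gives $\E\beta(r,x^i)=b$.

Let $\sqrt M\mu_j$ be the indicator of $\{\tau\notin T:\tau+j\in T\}$, and let
$\sqrt M\mu'_j$ be the indicator of $\{\tau\in T:\tau+j\notin T\}$. Then
$\|\mu_j\|^2=\|\mu'_j\|^2=\phi_j$, and counting terms gives
\[
\E\Psi(r,x^i)_{jk}=b_{j-k}\big(\phi_k-\ip{\mu_j}{\mu_k}\big)
-b_{k-j}\big(\phi_k-\ip{\mu'_j}{\mu'_k}\big).
\]
Multiplying a matrix entrywise by $(\ip{u_j}{u'_k})_{jk}$ increases its operator
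norm by a factor of at most $\max_j\|u_j\|\max_k\|u'_k\|$. This is Schur's
inequality. For $\epsilon\le\epsilon'$, the block
$B_{\epsilon'}\times B_\epsilon$ of the mean therefore has norm at most
$2(\epsilon+\sqrt{\epsilon\epsilon'})\le4\sqrt{\epsilon\epsilon'}$. Thus
$\|\E\Psi(r,x^i)\|_\triangle\le4$. \qed

\end{document}
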